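# How Small Can a Physics-Informed Nash Certificate Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth value network with a small Hamilton–Jacobi–Isaacs residual certifies an $\varepsilon$-Nash equilibrium. We ask for the smallest $\varepsilon$ that any network can certify in a given two-player zero-sum game. We compare it with the game's *irreversibility*, the error made by solving for the value and then solving back. In every game, irreversibility bounds from below both the certificate and the true exploitability of every Lipschitz feedback pair. For strongly concave Hamiltonians, the best certificate, the least exploitability and the irreversibility agree up to a dimension-free factor. For a class of games with linear dynamics, we compute the first two exactly. Without any convexity, all three follow the same explicit quadratic law after a nondegenerate first shock.

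## I. Introduction

Adams, Cullen and Alpcan [1] convert verified residual bounds for physics-informed neural networks (PINNs) into $\varepsilon$-Nash guarantees for differential games. Liu [2] gives related bounds for optimal control. The finite-time stopping result in [1] assumes that training eventually makes the certificate as small as desired. Whether any network can achieve this is a property of the game.

Kinks in the value function are a known source of difficulty. Smoothing a kink leaves a residual of order one in a thin layer [3], and a least-squares residual can have a positive infimum at a stationary shock [4]. Continuous feedback can be suboptimal [5]. Kunisch and Vásquez-Varas [6] construct smooth feedbacks that are nearly optimal uniformly in the initial state for semiconvex values, and in $L^p$, $p<\infty$, for semiconcave values. None of these results determines the best uniform guarantee, since a network is free to move away from the value function in order to lower its residual.

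We approach this question by reversing time. Barron, Cannarsa, Jensen and Sinestrari [7] linked exact reversibility of Hamilton–Jacobi equations to $C^1$ regularity. For quadratic Hamiltonians, Esteve and Zuazua [8] identified the backward–forward solution with a semiconcave envelope. We show that the *size* of the failure of reversibility controls both certificates and regret. Our contributions are:

1. **A lower bound for every game:** irreversibility bounds the exploitability of every Lipschitz feedback pair, and hence every certificate.
2. **A dimension-free converse:** for strongly concave Hamiltonians, this bound is attained up to a constant factor.
3. **An exact formula:** for linear dynamics satisfying a Gramian condition, the best certificate equals the least exploitability, and both equal a convexification gap.
4. **A sharp onset law:** when the horizon exceeds a nondegenerate first shock time by $\tau$, all three quantities are $(\kappa+o(1))\tau^2$, with $\kappa$ explicit.

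We also exhibit a reversible game whose best certificate is positive, so the converse needs a hypothesis.

## II. Problem Formulation & Preliminaries

On $\Omega=[t_0,T]\times\mathbb R^n$, consider
$$\dot x=f(t,x)+g_1(t,x)u_1+g_2(t,x)u_2,\qquad u_i\in\mathcal U_i. \tag{1}$$
Player 1 minimizes, and player 2 maximizes,
$$J=\int_t^T r\,ds+\psi(x(T)),\qquad r=q(s,x)+u_1^\top R_1u_1-u_2^\top R_2u_2 .$$
The sets $\mathcal U_i$ are compact and convex, $R_i\succ0$, the functions $f,g_i,q$ are bounded and Lipschitz, and $\psi$ is Lipschitz. The Isaacs condition holds. With $\nabla$ denoting the spatial gradient, put
$$\mathcal H(t,x,p)=\min_{u_1}\max_{u_2}\,[p\cdot\dot x+r],\qquad F[V]=\partial_tV+\mathcal H(t,x,\nabla V).$$

For a Lipschitz terminal cost $\varphi$, the game has a value $S\varphi$ in nonanticipative strategies. It is the unique Lipschitz viscosity solution of the terminal value problem for $F[V]=0$ [9]. (Since speeds are bounded, unbounded $\varphi$ can be handled by truncation.) The map $S$ preserves order, commutes with adding constants, and reproduces Lipschitz classical solutions. We write $V^*=S\psi$.

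### A. Certificates & Exploitability

Let $\mathcal V$ consist of the Lipschitz $C^1$ functions on $\Omega$ with bounded continuous spatial Hessian. For $\hat V\in\mathcal V$ and viscosity $\nu>0$, the certificate of [1] is
$$2(T-t_0)\big(\|F[\hat V]-\nu\Delta\hat V\|_\infty+\nu\|\Delta\hat V\|_\infty\big)+2\|\hat V(T,\cdot)-\psi\|_\infty .$$
By the triangle inequality, its infimum over $\nu$ is approached as $\nu\to0$ and equals
$$\varepsilon(\hat V)=2(T-t_0)\|F[\hat V]\|_\infty+2\|\hat V(T,\cdot)-\psi\|_\infty . \tag{2}$$
The **certificate floor** is $\varepsilon^*=\inf_{\hat V\in\mathcal V}\varepsilon(\hat V)$.

A *Lipschitz feedback* is a continuous map $\pi_i:\Omega\to\mathcal U_i$ that is locally Lipschitz in $x$, uniformly in $t$. Let $V^{\pi_1}=\sup_{u_2}J$ and $V_{\pi_2}=\inf_{u_1}J$ be the values of best responses among measurable controls. Then $V_{\pi_2}\le V^*\le V^{\pi_1}$. The **least exploitability** is
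$$\rho^*=\inf_{\pi}\rho(\pi),\qquad \rho(\pi)=\sup_\Omega\,(V^{\pi_1}-V_{\pi_2}).$$
The difference $V^{\pi_1}-V_{\pi_2}$ is the sum of the two players' regrets. Thus no Lipschitz pair is $\varepsilon$-Nash from all initial conditions if $\varepsilon<\rho^*/2$.

## III. Playing the Game Backward

In the *reversed game*, (1) runs backward from $x(s)=z$ to time $t_0$. Player 1 now maximizes, and player 2 minimizes,
$$\varphi(x(t_0))-\int_{t_0}^s r\,dt .$$
By [9], its value $S^\dagger\varphi(s,z)$ is the viscosity solution of the *initial* value problem for $F[V]=0$. Define the **irreversibility** $\eta$ by
$$W=S^\dagger[V^*(t_0,\cdot)],\qquad \eta=\|V^*-W\|_\infty .$$

**Lemma 3.1 (Testing Irreversibility).** *If $U\in\mathcal V$ and $V^*(t_0,\cdot)\le U(t_0,\cdot)+d$, then*
$$\eta\ge\sup_x\,[\psi(x)-U(T,x)]-d-(T-t_0)\|F[U]\|_\infty .$$

*Proof.* The function $U+d+(t-t_0)\|F[U]\|_\infty$ is a classical supersolution of the initial value problem, so it dominates $W$. Evaluate at $t=T$. ∎

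## IV. Main Results

We first compare $\eta$, $\rho^*$ and $\varepsilon^*$ in an arbitrary game. We then give three settings in which the comparison is sharp.

**Proposition 4.1 (Irreversibility Bound).** *Every game satisfies $\eta\le\rho^*\le\varepsilon^*$.*

*Proof.* The second inequality follows from the verification argument of [1]. Given $\hat V\in\mathcal V$, let $\pi_1,\pi_2$ attain the minimum and maximum in $\mathcal H(t,x,\nabla\hat V)$. They are Lipschitz feedbacks because $R_i\succ0$. Whenever player 1 uses $\pi_1$, we have $\frac d{dt}\hat V+r\le F[\hat V]$. Integration gives $V^{\pi_1}\le\hat V+\varepsilon(\hat V)/2$. Likewise $V_{\pi_2}\ge\hat V-\varepsilon(\hat V)/2$.

For the first inequality, fix any Lipschitz pair $\pi$. The closed-loop equation is uniquely solvable in both time directions, so $\pi_1$ is also a nonanticipative strategy in the reversed game. Any resulting trajectory from $(s,z)$, read forward, is a play of the original game under $\pi_1$. Hence
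$$V^*(t_0,x(t_0))+\rho(\pi)\ \ge\ V^{\pi_1}(t_0,x(t_0))\ \ge\ \int_{t_0}^s r\,dt+V^{\pi_1}(s,z).$$
Since $V^{\pi_1}\ge V^*$, player 1 secures at least $V^*(s,z)-\rho(\pi)$ in the reversed game. Thus $W\ge V^*-\rho(\pi)$. The same argument with $\pi_2$ gives $W\le V^*+\rho(\pi)$. ∎

**Remark 4.2.** These bounds transfer to networks on boxes. If $c$ bounds the speed in (1), the estimate at $(s,z)$ uses residuals only within distance $2c(T-t_0)$ of $z$. On a sufficiently large box, no network therefore passes the stopping test of [1] at a tolerance below $\eta$. Conversely, tanh networks are dense in $C^1$ on every box [10], so some network passes it at any tolerance above $\varepsilon^*$.

The next result applies when player 1 has the greater control authority in every direction. Exchanging the players gives the strongly convex case.

**Proposition 4.3 (Dimension-Free Converse).** *Let $\ell>0$ be a common spatial Lipschitz constant of $V^*$, $W$ and $V=S[W(T,\cdot)]$. Suppose that, for $|p|\le\ell+2$, the Hamiltonian is $C^2$ in $(x,p)$, its derivatives of orders zero to two in these variables have operator norm at most $\Lambda$, and $\nabla_p^2\mathcal H\preceq-\Lambda^{-1}I$. Then*
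$$\eta\le\rho^*\le\varepsilon^*\le C\eta ,$$
*where $C$ depends only on $\Lambda$, $\ell$ and $T-t_0$.*

*Proof.* Take $t_0=0$. Constants $C$ depend only on the stated parameters.

*Step 1: Variational formulas.* Replace $\mathcal H$ by $\chi(|p|)\mathcal H-K\omega(|p|)$. Here $\chi$ is a smooth cutoff equal to one on $[0,\ell+1]$ and zero beyond $\ell+2$. The smooth function $\omega$ vanishes on $[0,\ell]$ and satisfies $0\le\omega''\le1$, with $\omega''=1$ beyond $\ell+\frac12$. This changes nothing for functions that are $\ell$-Lipschitz in $x$.

For large $K$, the new Hamiltonian has bounded Hessian in $(x,p)$ and is uniformly concave in $p$. Consequently $L(t,x,v)=\max_p[\mathcal H-p\cdot v]$ has Hessian in $(x,v)$ bounded by $C$, and $\nabla_v^2L\succeq I/C$. The Lax–Oleinik formulas [11] read
$$S\varphi(t,x)=\inf_{\gamma(t)=x}\Big[\int_t^TL+\varphi(\gamma(T))\Big],\qquad S^\dagger\varphi(t,x)=\sup_{\gamma(t)=x}\Big[\varphi(\gamma(0))-\int_0^tL\Big].$$
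They give $W(T,\cdot)\le\psi$, so $V\le V^*$. They also give $W(t,\gamma(t))\le\int_t^TL+W(T,\gamma(T))$ for every path, so $W\le V$. Therefore
$$0\le V-W\le\eta . \tag{3}$$

*Step 2: Regularity near the endpoints.* We use the regularization mechanism of Lasry–Lions [12] and Bernard [13]. Perturbing paths by $\pm\frac{T-s}{T-t}\xi$ shows that $S\varphi(t,\cdot)$ is semiconcave with constant $C/(T-t)$. Similarly, $S^\dagger\varphi(t,\cdot)$ is semiconvex with constant $C/t$. In particular, $V(T,\cdot)=W(T,\cdot)$ is $C$-semiconvex, and $W(0,\cdot)=V^*(0,\cdot)$ is $C$-semiconcave.

The second variation of $\int_t^TL$ in a direction $\xi(\cdot)$ is at least $\int_t^T(|\dot\xi|^2/C-C|\xi|^2)$. Moreover,
$$\sup|\xi|^2\le2|\xi(t)|^2+2(T-t)\int_t^T|\dot\xi|^2 .$$
Hence there are $h\in(0,T/4)$ and $k$, depending only on the stated parameters, such that
$$\gamma\mapsto\int_t^TL+V(T,\gamma(T))+k|\gamma(t)|^2$$
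is convex whenever $T-t\le2h$. Partial minimization preserves convexity, so $V(t,\cdot)$ is semiconvex at these times. It is therefore $C^{1,1}$, with bounds locally uniform in $t\in[T-2h,T)$. Symmetrically, $W(t,\cdot)$ is $C^{1,1}$ for $t\in(0,2h]$.

*Step 3: Smoothing in the middle.* Fix $\alpha>\sqrt\eta$, $t\in[h,T-h]$ and $x$. Let $p$ be a supergradient of $V(t,\cdot)$ at $x$, and $p'$ a subgradient of $W(t,\cdot)$ there. By (3),
$$(p'-p)\cdot\xi\le\eta+C|\xi|^2\quad\text{for all }\xi .$$
Taking $|\xi|=\alpha$ gives $|p'-p|\le C\alpha$.

On the ball $B(x,2\alpha)$, both $V$ and $W$ are then within $C\alpha^2$ of the affine function $V(t,x)+p\cdot(\,\cdot-x)$. Testing semiconcavity with increments of length $\alpha$ shows that every supergradient of $V(t,\cdot)$ on $B(x,\alpha)$ is within $C\alpha$ of $p$.

Let $V_\alpha$ be the spatial convolution of $V$ with an even mollifier $\varrho_\alpha$ supported in $B(0,\alpha)$. Then $|V_\alpha-V|\le C\alpha^2$ and $|\nabla V_\alpha-p|\le C\alpha$. Since $V$ solves the equation almost everywhere,
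$$\partial_tV_\alpha(t,x)=-\int\mathcal H\big(t,x+\xi,\nabla V(t,x+\xi)\big)\varrho_\alpha(\xi)\,d\xi . \tag{4}$$
Expand the integrand about $(x,\nabla V_\alpha(t,x))$. Both linear terms integrate to zero, so $|F[V_\alpha]|\le C\alpha^2$.

*Step 4: Gluing.* Take a smooth partition of unity in time subordinate to $[0,2h)$, $(h,T-h)$ and $(T-2h,T]$, and put
$$Z=\chi_1W+\chi_2V_\alpha+\chi_3V .$$
On each overlap, the two functions differ by at most $C\alpha^2$, and their gradients by at most $C\alpha$. The terms containing $\chi_i'$ are thus bounded by $C\alpha^2$. So is the error from interchanging $\mathcal H$ with the convex combination. Hence
$$|F[Z]|\le C\alpha^2,\qquad |\nabla Z|\le\ell,\qquad |Z(T,\cdot)-\psi|\le\eta .$$

When uniformly semiconcave functions converge, their gradients converge wherever the limit is differentiable. Together with the equation and (4), this shows that $Z$ is $C^1$ for $0<t<T$. Restrict $Z$ to $[\delta,T-\delta]$, stretch this interval affinely onto $[0,T]$, and mollify in $x$ at a sufficiently small scale. The result lies in $\mathcal V$. Both residual bounds increase by $O(\delta)$, because $Z$ is Lipschitz and its restriction is uniformly $C^{1,1}$ in $x$. Let $\delta\to0$ and $\alpha\downarrow\sqrt\eta$. ∎

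For linear dynamics with drift $Ax$, the substitution $x\mapsto e^{A(T-t)}x$ removes the drift without changing (2) or the regrets. So suppose that $f=0$, $q=0$, $g_i=g_i(t)$, and that the action constraints are inactive for $|p|\le\ell=\operatorname{Lip}\psi$. For these costates,
$$\mathcal H=-\tfrac12p^\top M(t)p,\qquad M=\tfrac12\big(g_1R_1^{-1}g_1^\top-g_2R_2^{-1}g_2^\top\big).$$
Define the net Gramian $\Gamma(t)=\int_t^TM$. The matrix $M(t)$ need not be semidefinite.

**Proposition 4.4 (Exact Floor for Linear Dynamics).** *Suppose that some $t_1$ satisfies $\Gamma(t_1)\succ0$ and $0\preceq\Gamma(t)\preceq\Gamma(t_1)$ for all $t$. Let $Q(y)=\frac12y^\top\Gamma(t_1)^{-1}y$, let $G=\psi+Q$, and let $G^{**}$ be its convex envelope. Then*
$$\rho^*=\varepsilon^*=\sup_y\,[G(y)-G^{**}(y)] .$$
*If $t_1=t_0$, this number also equals $\eta$.*

*Proof.* Call the supremum $D$. As in [8], [12], set
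$$m(x)=\min_y[\psi(y)+Q(y-x)],\qquad \phi(y)=\max_x[m(x)-Q(y-x)] .$$
Both functions are $\ell$-Lipschitz. Expanding $Q$ gives $\phi=G^{**}-Q$.

Consider any smooth $\ell$-Lipschitz $\varphi$ with bounded Hessian and $\nabla^2\varphi\succeq-\theta\Gamma(t_1)^{-1}$, where $0\le\theta<1$. Its characteristics are
$$x=y+\Gamma(t)\nabla\varphi(y).$$
The Jacobian has the same eigenvalues as $I+\Gamma(t)^{1/2}\nabla^2\varphi\,\Gamma(t)^{1/2}\succeq(1-\theta)I$. It is bounded and has determinant at least $(1-\theta)^n$, so its inverse is bounded. By Hadamard's theorem, the characteristic map is a diffeomorphism. Thus $S\varphi\in\mathcal V$ is classical, with value $\varphi(y)+\frac12\nabla\varphi^\top\Gamma(t)\nabla\varphi$ at $(t,x)$. In particular, strict convexity gives
$$S\varphi(t_1,x)=\min_y[\varphi(y)+Q(y-x)] . \tag{5}$$

*Upper bound.* Let $\phi_\delta$ be a mollification of $\phi$ with $\|\phi_\delta-\phi\|_\infty\le\delta$. Its Hessian is bounded and at least $-\Gamma(t_1)^{-1}$. For $0<\theta<1$, put $U=\theta^{-1}S(\theta\phi_\delta)\in\mathcal V$. Then $|\nabla U|\le\ell$ and
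$$F[U]=\tfrac12(\theta-1)\nabla U^\top M\nabla U .$$
Since $0\le\psi-\phi\le D$, we obtain $\varepsilon(U+D/2)\le D+2\delta+O(1-\theta)$. Hence $\varepsilon^*\le D$.

*Lower bound.* For each $y$ and $\sigma>0$, the convex function $\psi(y)+\ell\sqrt{|\cdot-y|^2+\sigma^2}$ dominates $\psi$. Apply (5) to it, let $\sigma\to0$, and minimize over $y$. This gives $V^*(t_1,\cdot)\le m$. By (5) and the definition of $\phi$,
$$U(t_1,x)=\min_y[\phi_\delta(y)+\theta^{-1}Q(y-x)]\ge m(x)-\delta .$$
Apply Lemma 3.1 on $[t_1,T]$, and let $\delta\to0$ and $\theta\to1$. The irreversibility of that subgame is at least $\sup(\psi-\phi)=D$. Restricting to a subgame cannot increase $\rho^*$, so Proposition 4.1 completes the proof. ∎

We now drop all convexity and Gramian assumptions. Let the data be periodic in $x$, so that the state space is a torus, and let $\psi$ be smooth. Consider the characteristics
$$\dot X=\nabla_p\mathcal H,\qquad\dot P=-\nabla_x\mathcal H,\qquad (X,P)(T)=(y,\nabla\psi(y)).$$
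Write $A=\nabla_yX$ for the total derivative in $y$, and $j=\det A$. Let $B$ be the derivative of $X$ with respect to the terminal costate.

We say that a *nondegenerate first shock* occurs at $(t_*,y_*)$ if the following standard conditions hold (compare [14]):

- $\mathcal H$ is smooth in a neighborhood of the characteristics over $[t_*,T]$.
- $j>0$ for $t\in[t_*,T]$, except that $j(t_*,y_*)=0$.
- At $(t_*,y_*)$, we have $b:=\partial_tj>0$ and $\nabla_y^2j\succ0$.

**Proposition 4.5 (Onset Law).** *At a nondegenerate first shock, $\operatorname{adj}(A)B=\pm ee^\top$ for some $e\ne0$. Put $a=\frac12e^\top\nabla_y^2j\,e$. For the game starting at $t_0=t_*-\tau$, each of $\eta$, $\rho^*$ and $\varepsilon^*$ equals*
$$\Big(\frac{3b^2}{4a}+o(1)\Big)\tau^2\qquad\text{as }\tau\downarrow0 .$$

*Proof.* Since $b=\operatorname{tr}(\operatorname{adj}(A)\,\partial_tA)\neq0$, the singular matrix $A$ has corank one. The Hamiltonian flow is symplectic, so $AB^\top$ is symmetric and $[A\ \,B]$ has rank $n$. The first fact makes $\operatorname{adj}(A)B$ symmetric for $t>t_*$, and hence at $t_*$. The second makes it nonzero there. It is therefore $\pm ee^\top$. Exchanging the players reverses the sign of $B$ and preserves $\eta,\rho^*,\varepsilon^*$, so we may take the plus sign. We also take $y_*=0$.

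Let $N(Y)=\frac12Y^\top\nabla_y^2j(t_*,0)Y$. Write $Y=se+Y'$, with $Y'$ orthogonal to $e$ for this form, and define
$$G(Y)=\frac a{12}s^4-\frac\beta2s^2,\qquad\beta=b-N(Y').$$
Then $\partial_s^2G=N(Y)-b$. Call $\Phi\in C_c^\infty(\mathbb R^n)$ *admissible* if $\partial_s^2(G+\Phi)>0$ everywhere. For small $\tau$, put
$$U_\Phi=S\big[\psi+\tau^2\Phi(\cdot/\sqrt\tau)\big],$$
with the perturbation extended periodically.

*Step 1: $U_\Phi$ is classical for admissible $\Phi$.* The perturbation changes the terminal gradient by $O(\tau^{3/2})$ and the terminal Hessian by $\tau\nabla^2\Phi$. The new Jacobian is therefore
$$A_\Phi=A+\tau B\nabla^2\Phi+O(\tau^{3/2}).$$
For $(\theta,Y)$ in any bounded set, Taylor expansion of its determinant gives
$$j_\Phi(t_0+\tau\theta,\sqrt\tau\,Y)=\tau\big[b\theta+\partial_s^2(G+\Phi)(Y)+O(\sqrt\tau)\big]. \tag{6}$$
The shock hypotheses also give $j_\Phi\ge c(|t-t_*|+|y|^2)-C\tau$ on $[t_0,T]$, with $c>0$. This last bound is positive outside a bounded set of $(\theta,Y)$, and (6) is positive inside it for small $\tau$.

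The characteristic maps are thus local diffeomorphisms of the torus homotopic to the identity, hence diffeomorphisms. It follows that $U_\Phi$ is smooth on $\Omega$. The argument is uniform along any segment of admissible functions.

*Step 2: Comparing two solutions.* Let $\Phi_\lambda=\Phi_0+\lambda\Psi$, $0\le\lambda\le1$, be such a segment. Fix $x$, and let $\sqrt\tau\,Y_\lambda$ be the terminal point of the characteristic through $(t_0,x)$. The linearized equation says that $\partial_\lambda U_{\Phi_\lambda}$ is constant along characteristics. Thus
$$\partial_\lambda U_{\Phi_\lambda}(t_0,x)=\tau^2\Psi(Y_\lambda).$$
Differentiating $X(t_0)=x$ in $\lambda$ and using (6) yields
$$\frac{dY_\lambda}{d\lambda}=-\tau A_{\Phi_\lambda}^{-1}B_{\Phi_\lambda}\nabla\Psi=-\frac{\partial_s\Psi}{\partial_s^2(G+\Phi_\lambda)}\,e+O(\sqrt\tau).$$

Both the exact and the limiting vector fields vanish outside $\operatorname{supp}\Psi$. By Gronwall's inequality, their trajectories from $Y_0$ differ by $O(\sqrt\tau)$, uniformly in $x$. The limiting flow preserves $Y'$ and $\mu=\partial_s(G+\Phi_\lambda)$. It therefore follows the minimizer of $G+\Phi_\lambda-\mu s$ on a fixed line. Integrating in $\lambda$ and using the envelope theorem gives
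$$\frac{(U_{\Phi_1}-U_{\Phi_0})(t_0,x)}{\tau^2}=\min_s(G+\Phi_1-\mu s)-\min_s(G+\Phi_0-\mu s)+O(\sqrt\tau). \tag{7}$$
The line and the slope $\mu$ do not depend on $\Phi_1$.

*Step 3: Three convex profiles.* Let $G_0$ be the convex envelope of $G$ in $s$. On a line with $\beta>0$, the minima of $G$ are at $\pm s_0$, where $s_0^2=3\beta/a$, and their value is $-3\beta^2/(4a)$. Hence
$$0\le G-G_0\le\kappa:=\frac{3b^2}{4a},$$
with equality on the right at $Y=0$. On these lines put
$$G_\pm=\max\{G_0,\ G(s_0)+K(s_0\mp s)\},\qquad K=\max_{|s|\le s_0}|\partial_sG| .$$
On all other lines put $G_\pm=G$. Then $G_\pm\ge G$, with equality for $\pm s\ge s_0$. Choosing the sign of $\mu$ shows that, on every line and for every $\mu$,
$$\min_\pm\min_s(G_\pm-\mu s)=\min_s(G-\mu s)=\min_s(G_0-\mu s). \tag{8}$$

Each $G_i$, $i\in\{0,+,-\}$, is continuous, convex in $s$, and equal to $G$ outside a compact set. Given $\delta>0$, there are admissible $\Phi_i$ with $|G+\Phi_i-G_i|\le\delta$. To construct them, mollify $G_i$, add a small positive multiple of $s^2$, and glue to $G$ with a fixed cutoff. Place the transition far out, where $G_i=G$ and $\partial_s^2G\ge1$. The approximation converges in $C^2$ there, so strict convexity in $s$ is retained.

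*Step 4: Matching bounds.* Since $-\kappa-\delta\le\Phi_0\le\delta$, the candidate $U_{\Phi_0}+\kappa\tau^2/2$ gives
$$\varepsilon^*\le(\kappa+2\delta)\tau^2 .$$
Since $\Phi_\pm\ge-\delta$, we have $V^*\le U_{\Phi_\pm}+\delta\tau^2$. Equations (7) and (8) then imply
$$V^*(t_0,\cdot)\le U_{\Phi_0}(t_0,\cdot)+(3\delta+o(1))\tau^2 .$$
As $\Phi_0(0)\le-\kappa+\delta$, Lemma 3.1 gives $\eta\ge(\kappa-4\delta-o(1))\tau^2$. Apply Proposition 4.1 and let $\delta\to0$. ∎

## V. Examples

**Pursuit–evasion with drag.** Take a two-player zero-sum version of the second-order model in [1]. In relative coordinates,
$$\dot\xi=v,\qquad \dot v=-\gamma v+u_1-u_2 .$$
Let $q=0$ and $R_i=r_iI$ with $r_1<r_2$, so that player 1 has the cheaper control. Take the action sets large enough for Proposition 4.4. The position block of $\Gamma(t_0)$ is $wI$, where
$$w=\frac12\Big(\frac1{r_1}-\frac1{r_2}\Big)\int_0^{T-t_0}\Big(\frac{1-e^{-\gamma s}}{\gamma}\Big)^2ds .$$
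Completing the square in $v$ reduces the floor to the convexification gap of $\psi(\xi)+|\xi|^2/(2w)$.

If player 1 is the pursuer, with $\psi=|\xi|$, the floor is zero. If player 1 is the evader, with $\psi=-|\xi|$, then $\eta=\rho^*=\varepsilon^*=w/2$. Whether arbitrarily small certificates exist thus depends on which player is stronger.

**A saddle Hamiltonian.** Let $\mathcal H=-\frac12(p_1^2-p_2^2)$ for $|p|\le2$, and let $\psi=\frac14(3+\cos x_2)\cos x_1$. With $h=T-t$ and $c_i=\cos y_i$,
$$j=\Big(1-\frac{hc_1(3+c_2)}4\Big)\Big(1+\frac{hc_1c_2}4\Big)+\frac{h^2\sin^2y_1\sin^2y_2}{16}.$$
A nondegenerate first shock occurs at $h=1$, $y=0$, with $b=5/4$ and $a=25/32$. The floor is zero for horizons below one, and is $(\frac32+o(1))\tau^2$ at horizon $1+\tau$.

**A reversible game with a positive floor.** Let $n=2$, $\mathcal U_i=[-1,1]^2$, and
$$\dot x=\begin{bmatrix}1&1\\1&-1\end{bmatrix}u_1+u_2,\qquad r=\tfrac12|u_1|^2-\tfrac12|u_2|^2,\qquad\psi=|x_1|-|x_2| .$$
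For $p\in[-1,1]^2$, direct optimization gives
$$\mathcal H(p)=-\tfrac12|p|^2+\tfrac12\max\{|p_1|+|p_2|-1,0\}^2 .$$
This lies in $[-\frac12,0]$ and equals $-\frac12$ on the boundary of the square.

Every Fréchet subgradient or supergradient of $\psi$ lies on that boundary, and at the origin there are none. Hence $\psi-\frac12(T-t)$ is a viscosity solution in both time directions. It equals both $V^*$ and $W$, so $\eta=0$.

Now play any Lipschitz $\pi_1$ against $u_2=0$, starting from $(0,s)$. The final coordinate $x_2(T)$ is continuous in $s$ and has the sign of $s$ when $|s|$ is large. It therefore vanishes for some $s$. That play has nonnegative cost, while the value at its starting point is at most $-\frac12(T-t_0)$.

Conversely, a mollification of $\psi$ minus $\frac14(T-t)$ has residual at most $\frac14$ in absolute value, and arbitrarily small terminal error. Thus
$$\eta=0,\qquad\rho^*=\varepsilon^*=\tfrac12(T-t_0).$$

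## VI. Conclusions & Future Work

Irreversibility limits the uniform accuracy of smooth value networks and Lipschitz policies, however they are trained. It determines that limit up to a dimension-free constant for strongly concave Hamiltonians, and to leading order after any nondegenerate first shock. For the linear games of Proposition 4.4, the best residual certificate is exactly the least achievable exploitability.

The last example shows that general games have a further, topological obstruction. We do not have a formula covering every zero-sum game, and we leave open whether $\rho^*=0$ always implies $\varepsilon^*=0$.
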